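\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[mathscr]{euscript}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\sT}{\mathscr{T}}
\newcommand{\sI}{\mathscr{I}}

\title{\LARGE \bf A Short Proof of the Error Bound for the\\
Weighted $\ell_1$ Observer with Prior Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cyber-physical system whose sensors report falsified data can be
monitored by an observer that discounts suspected measurements. Zheng and
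Anubi bounded the error of such a weighted $\ell_1$ observer for an
observable linear system. Their bound holds with a prescribed probability,
given independent localization errors and a restricted isometry condition.
Its proof follows the block decomposition argument of compressed sensing.
In this paper, we give a short, self-contained proof that avoids this
decomposition. The matrix in the isometry condition has orthonormal rows
by construction, so one application of the lower isometry inequality
controls the whole error vector. The theorem then follows by comparing an
upper and a lower estimate of one $\ell_1$ norm. We obtain the theorem
with its stated constant and non-strict condition. The same proof gives a
smaller constant under a weaker condition.
\end{abstract}

\section*{NOTATION}
Vectors are set in bold lower case. For $\bv\in\mathbb{R}^N$ and
$S\subseteq\{1,\dots,N\}$, the vector $\bv_S\in\mathbb{R}^N$ agrees with
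$\bv$ on $S$ and vanishes on the complement $S^c$. A vector is
\emph{$s$-sparse} if at most $s$ of its entries are nonzero. ``Largest
entries'' always refers to magnitude, with ties broken in any way. If $S$
indexes $s$ largest entries of $\bv$, then
$\sigma_s(\bv)\triangleq\|\bv_{S^c}\|_1$ is the best $s$-sparse
approximation error. For weights $w_j\ge0$, we write
$\|\bv\|_{1,w}\triangleq\sum_j w_j|\bv_j|$.

\section{INTRODUCTION}\label{sec:intro}
The state estimator of a cyber-physical system (CPS) can be misled by a
\emph{false data injection attack} on its sensors. When few measurements
are corrupted, estimation is an error correction problem \cite{FTD}, which
$\ell_1$ minimization solves under a \emph{restricted isometry property}
(RIP) \cite{CT,CRT}. To tolerate more attacks, Zheng and Anubi \cite{ZA}
prune an uncertain estimate of the safe measurements and give a reduced
weight to all the others. Their main result \cite[Theorem III.2]{ZA}
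bounds the error of this observer.

The proof in \cite{ZA} follows Friedlander, Mansour, Saab and Y{\i}lmaz
\cite{FMSY}, who extended the method of \cite{CRT} to weights. The error
is cut into a sequence of sorted blocks. The lower RIP inequality is
applied to the head and the upper one to each remaining block, after which
separate head and tail bounds are recombined. Other analyses of weighted
$\ell_1$ minimization use a \emph{weighted null space property} \cite{MS}
or \emph{restricted orthogonality constants} \cite{CL}, and so start from
different hypotheses.

For unweighted recovery, Kashin and Temlyakov \cite{KT} and Zhang
\cite{Zhang} work instead with the ratio of the $\ell_1$ and $\ell_2$
norms on the null space. Guruswami, Lee and Razborov
\cite[Lemmas 2.11 and 3.1]{GLR} bound this ratio by showing that null
vectors are \emph{spread}, that is, not concentrated on any small set.
Theirs is the earlier argument closest to ours.

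In this paper, we show that this approach proves the theorem of \cite{ZA}
with no loss in its constants. The RIP is imposed there on a matrix with
orthonormal rows, for which it is a statement about spread. This removes
the sequence of blocks, the upper RIP inequality and the recombination of
head and tail. The elementary inequalities we use are known, and each is
proved and credited below. Our contribution is to combine them into a
proof of this theorem. Since we rely on orthonormality, we do not reprove
the result of \cite{FMSY} for general sensing matrices.

\emph{Section \ref{sec:model}} recalls the models of \cite{ZA}, and
\emph{Section \ref{sec:analysis}} contains the complete proof.
\emph{Section \ref{sec:example}} tests the resulting condition on an
example, and \emph{Section \ref{sec:conclusion}} concludes.

\section{MODEL DEVELOPMENT}\label{sec:model}
The error bound involves the plant, the attack and the prior. We describe
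them in this order.

\subsection{Dynamical Model}
The plant is $\bx_{i+1}=A\bx_i$, $\by_i=C_y\bx_i+\be_i$, with state
$\bx_i\in\mathbb{R}^n$, measurement $\by_i\in\mathbb{R}^m$ and attack
$\be_i$. Stacking $T$ consecutive measurements gives $N=Tm$ equations
\begin{equation}\label{eq:model}
\by_T=H\bx^*+\be,\qquad
H=\begin{bmatrix}C_yA^{T-1}\\ \vdots\\ C_y\end{bmatrix},
\end{equation}
where $\bx^*$ is the state at the start of the window. As in \cite{ZA},
the plant is observable over the window.

\begin{assumption}\label{as:rank}
$H$ has full column rank, so its smallest singular value
$\underline{\sigma}$ is positive.
\end{assumption}

Let $U=[U_1\ \ U_2]$ be the orthogonal matrix of left singular vectors of
$H$, where the $n\ge1$ columns of $U_1$ span the range of $H$. Then
$U_2^\top H=0$, and for all $\bv\in\mathbb{R}^N$,
\begin{equation}\label{eq:pyth}
\|U_1^\top\bv\|_2^2+\|U_2^\top\bv\|_2^2=\|\bv\|_2^2 .
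\end{equation}

\begin{definition}[RIP constants]
$\delta_r$ is the least nonnegative number such that every $r$-sparse
$\bv$ satisfies
\begin{equation}\label{eq:rip}
(1-\delta_r)\|\bv\|_2^2\le\|U_2^\top\bv\|_2^2\le(1+\delta_r)\|\bv\|_2^2 .
\end{equation}
\end{definition}

By \eqref{eq:pyth}, $\delta_r\le1$. Also $\delta_r>0$ for $r\ge1$, since
otherwise $U_1^\top$ would annihilate every coordinate vector.

\subsection{Threat Model}
The stacked attack $\be\in\mathbb{R}^N$ is arbitrary, and $\sT$ denotes
its support. The error bound compares $\be$ with $s$-sparse vectors, where
$s$ is a fixed positive integer. The choice in \cite{ZA} is $s=km$, where
$k$ bounds the number of sensors attacked at each step.

\subsection{Prior Model}
A localization algorithm returns an estimate $\hat{\sT}$ of $\sT$. Let
$\bq,\hat{\bq}\in\{0,1\}^N$ be the indicators of the safe sets $\sT^c$ and
$\hat{\sT}^c$. They are related by
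\begin{equation}\label{eq:prior}
\bq_j=\epsilon_j\hat{\bq}_j+(1-\epsilon_j)(1-\hat{\bq}_j),
\end{equation}
where the $\epsilon_j$ are independent Bernoulli variables with known
means $\bp_j\in(0,1]$. Thus $\epsilon_j=1$ exactly when measurement $j$ is
labeled correctly.

\section{RESILIENT OBSERVER ANALYSIS}\label{sec:analysis}
We first isolate the event on which pruning succeeds. On that event, the
argument is deterministic.

\subsection{Prior Pruning}
For a reliability level $\eta\in(0,1)$, a largest index set $\sI$ with
$\prod_{j\in\sI}\bp_j\ge\eta$ is chosen offline. The pruned safe set is
$\sI\cap\hat{\sT}^c$. Its complement, called $\hat{\sT}_\eta$ in
\cite{ZA}, is the set of suspected measurements
\begin{equation}\label{eq:prune}
P\triangleq(\sI\cap\hat{\sT}^c)^c .
\end{equation}
The next fact is Lemma III.1 of \cite{ZA}. We prove it to keep the
argument self-contained.

\begin{lemma}\label{lem:prune}
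Under \eqref{eq:prior}, $\sT\subseteq P$ with probability at least $\eta$.
\end{lemma}
\begin{proof}
With probability $\prod_{j\in\sI}\bp_j\ge\eta$, all labels in $\sI$ are
correct. In that case no index in $\sI\cap\hat{\sT}^c$ is attacked.
\end{proof}

\subsection{Weighted $\ell_1$ Observer}
Fix $\omega\in[0,1]$. The observer returns any solution $\hat{\bx}$ of
\begin{equation}\label{eq:observer}
\min_{\bz\in\mathbb{R}^n}\|\by_T-H\bz\|_{1,w},\qquad
w_j=\begin{cases}\omega,& j\in P,\\ 1,& j\notin P.\end{cases}
\end{equation}
For an integer $a\ge1$, abbreviate
\[
\delta\triangleq\delta_{(a+1)s},\qquad
\lambda\triangleq\sqrt{a(1-\delta)} .
\]
The following lemma replaces the block decomposition.

\begin{lemma}\label{lem:lower}
If $\bh$ is in the range of $H$ and $|S|\le s$, then
\begin{equation}\label{eq:lower}
\|\bh_{S^c}\|_1\ge2\lambda\sqrt{s}\,\|\bh\|_2 .
\end{equation}
\end{lemma}
\begin{proof}
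Let $B$ index the $as$ largest entries of $\bh$ in $S^c$ (all of $S^c$ if
there are fewer), and put $J=S\cup B$. By \eqref{eq:pyth} and the lower
inequality in \eqref{eq:rip},
$\|U_1^\top\bh_J\|_2\le\sqrt{\delta}\,\|\bh_J\|_2$. Since
$\bh=U_1U_1^\top\bh$,
\begin{align*}
\|\bh_J\|_2^2=\langle\bh_J,\bh\rangle
&=\langle U_1^\top\bh_J,U_1^\top\bh\rangle\\
&\le\sqrt{\delta}\,\|\bh_J\|_2\|\bh\|_2 ,
\end{align*}
so $\|\bh_J\|_2^2\le\delta\|\bh\|_2^2$. Every entry of $\bh$ outside $J$
has magnitude at most $\|\bh_B\|_1/(as)$. Hence
\[
(1-\delta)\|\bh\|_2^2\le\|\bh_{J^c}\|_2^2
\le\frac{\|\bh_B\|_1\|\bh_{J^c}\|_1}{as}
\le\frac{\|\bh_{S^c}\|_1^2}{4as},
\]
where the last step uses $xy\le(x+y)^2/4$ and the partition
$S^c=B\cup J^c$.
\end{proof}

\begin{remark}
The first half of this proof is the standard duality between a Parseval
frame and its Naimark complement; see \cite[Section 5]{BCMS}. The second
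half is the tail estimate of \cite{GSTV} and \cite[Theorem 2.5]{FR}. In
the language of \cite{GLR}, the range of $H$ is spread with parameter
$\sqrt{1-\delta}$. Their Lemma 2.11(a) gives a norm comparison quadratic
in this parameter, whereas \eqref{eq:lower} is linear in it.
\end{remark}

To state the error bound, put $\rho\triangleq|P|/s$ and
\begin{align*}
\gamma&\triangleq\omega+(1-\omega)\sqrt{\rho-1},\\
E&\triangleq\omega\,\sigma_s(\be)+(1-\omega)\|\be_{P^c}\|_1 .
\end{align*}
Part (ii) below, with $s=km$, is \cite[Theorem III.2]{ZA} without its
additional hypothesis $a\ge\rho-1$. The conditions $\rho\ge1$ and
$\gamma>0$ are implicit there, since they are needed to define the
constant $C$.

\begin{theorem}\label{thm:main}
Consider the model \eqref{eq:model} under Assumption \ref{as:rank}, with
the prior \eqref{eq:prior} pruned as in \eqref{eq:prune}. With probability
at least $\eta$, the following statements hold for every solution
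$\hat{\bx}$ of \eqref{eq:observer} and every integer $a\ge1$, provided
$\rho\ge1$.

(i) If $\gamma<2\lambda$, then
\begin{equation}\label{eq:strong}
\|\hat{\bx}-\bx^*\|_2\le
\frac{2}{2\lambda-\gamma}\cdot\frac{E}{\underline{\sigma}\sqrt{s}} .
\end{equation}

(ii) If $\gamma>0$ and $C=a/\gamma^2$ satisfies
\begin{equation}\label{eq:cond}
\delta_{as}+C\delta_{(a+1)s}\le C-1,
\end{equation}
then $\|\hat{\bx}-\bx^*\|_2\le C_1E/(\underline{\sigma}\sqrt{s})$, where
\[
C_1=\frac{2a^{-1/2}\big(\sqrt{1-\delta_{(a+1)s}}+\sqrt{1+\delta_{as}}\big)}
{\sqrt{1-\delta_{(a+1)s}}-\frac1C\sqrt{1+\delta_{as}}} .
\]
\end{theorem}

\begin{proof}
Work on the event $\sT\subseteq P$ of \emph{Lemma \ref{lem:prune}}. As
$|P|\ge s$, some $S\subseteq P$ indexes $s$ largest entries of $\be$, and
then $\|\be_{S^c}\|_{1,w}=E$.

Let $\bh=H(\bx^*-\hat{\bx})$. Optimality of $\hat{\bx}$ gives
$\|\be+\bh\|_{1,w}\le\|\be\|_{1,w}$. Using
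$|\be_j+\bh_j|\ge|\be_j|-|\bh_j|$ on $S$ and
$|\be_j+\bh_j|\ge|\bh_j|-|\be_j|$ on $S^c$, we get
\[
\|\bh_{S^c}\|_{1,w}\le\omega\|\bh_S\|_1+2E .
\]
Add $(1-\omega)\|\bh_{P\setminus S}\|_1$ to both sides, and apply the
Cauchy--Schwarz inequality with $|S|=s$ and $|P\setminus S|=(\rho-1)s$:
\begin{equation}\label{eq:upper}
\begin{aligned}
\|\bh_{S^c}\|_1
&\le\omega\|\bh_S\|_1+(1-\omega)\|\bh_{P\setminus S}\|_1+2E\\
&\le\gamma\sqrt{s}\,\|\bh\|_2+2E .
\end{aligned}
\end{equation}
Comparing \eqref{eq:upper} with \eqref{eq:lower} yields
$(2\lambda-\gamma)\sqrt{s}\,\|\bh\|_2\le2E$. Since
$\|\bh\|_2\ge\underline{\sigma}\|\hat{\bx}-\bx^*\|_2$, this proves (i).

For (ii), rewrite \eqref{eq:cond} as $(1+\delta_{as})/C\le1-\delta$. This
gives $\gamma\le\lambda$ and $\delta<1$. As $\delta>0$, it also gives
\[
\tfrac1C\sqrt{1+\delta_{as}}\le1-\delta<\sqrt{1-\delta}.
\]
So the denominator of $C_1$ lies in $(0,\sqrt{1-\delta})$, while its
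numerator is at least $2a^{-1/2}$. Therefore
$C_1>2/\lambda\ge2/(2\lambda-\gamma)$, and (ii) follows from (i).
\end{proof}

\begin{remark}
The first line of \eqref{eq:upper} is the weighted cone inequality of
\cite{FMSY}, which also appears in \cite{ZA}. Those proofs go on to bound
its right side by the head of $\bh$, which is where \cite{ZA} needs
$a\ge\rho-1$. We can use all of $\|\bh\|_2$ instead, because
\eqref{eq:lower} controls the whole vector.
\end{remark}

\begin{remark}
The calculation in \cite{ZA}, like \cite[Theorem 3]{FMSY}, requires strict
inequality in \eqref{eq:cond} and ends with $1/\sqrt{C}$ in place of $1/C$
in $C_1$. Since \eqref{eq:cond} forces $C>1$, the statement printed in
\cite{ZA} is the stronger of the two versions. Part (ii) proves the
printed statement, and hence both.
\end{remark}

\begin{remark}
On the event $\sT\subseteq P$, the second term of $E$ vanishes. The proof
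does not rely on this: it needs only that $P$ contain the indices of $s$
largest entries of $\be$. It therefore applies equally if $\sT$ denotes
those indices and $\be$ has full support. Part (i) also covers the case
$\gamma=0$, in which $C$ is undefined, whenever $\delta<1$.
\end{remark}

\section{NUMERICAL EXAMPLE}\label{sec:example}
For $\gamma>0$, the condition in part (i) reads $C(1-\delta)>1/4$, while
\eqref{eq:cond} reads $C(1-\delta)\ge1+\delta_{as}$. Our proof applies to
every $H$ of full column rank and every $s$. The following exact
computation shows that, in this generality, $1/4$ cannot be replaced by a
smaller constant independent of $a$.

Take $n=1$, $N=(2a+1)s$ and $0<\omega\le1$. Let the column $H$ have its
first $s$ entries equal to $2a/\omega$ and the other $2as$ equal to $1$.
Let $\bx^*=0$, $P=\{1,\dots,s\}$ and $\be=H_P$. Then $\sT=P$, $\rho=1$,
$\gamma=\omega$ and $E=0$. The objective in \eqref{eq:observer} is
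$2as(|1-z|+|z|)$, so $\hat{\bx}=1$ is a solution, and no bound
proportional to $E$ can hold.

Here $U_1=\pm H/\|H\|_2$. By \eqref{eq:pyth}, $1-\delta$ is the fraction
of $\|H\|_2^2$ lying outside the $(a+1)s$ largest entries of $H$. Thus
\[
C(1-\delta)=\frac{a}{\omega^2}\cdot\frac{as}{4a^2s/\omega^2+2as}
=\frac{a}{4a+2\omega^2},
\]
which tends to $1/4$ as $a\to\infty$.

\section{CONCLUSION}\label{sec:conclusion}
The error bound of Zheng and Anubi follows from two estimates of
$\|\bh_{S^c}\|_1$. Optimality of the observer bounds it from above.
Orthogonality of $U$ and one lower RIP inequality bound it from below. In
the same model, this comparison relaxes their condition to
$C(1-\delta_{(a+1)km})>1/4$ and removes the requirement $a\ge\rho-1$.

\begin{thebibliography}{99}
\bibitem{FTD} H. Fawzi, P. Tabuada, and S. Diggavi, ``Secure estimation
and control for cyber-physical systems under adversarial attacks,''
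\emph{IEEE Trans. Autom. Control}, vol. 59, no. 6, 2014.

\bibitem{CT} E. J. Cand\`es and T. Tao, ``Decoding by linear
programming,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 12, 2005.

\bibitem{CRT} E. J. Cand\`es, J. K. Romberg, and T. Tao, ``Stable signal
recovery from incomplete and inaccurate measurements,'' \emph{Comm. Pure
Appl. Math.}, vol. 59, no. 8, 2006.

\bibitem{ZA} Y. Zheng and O. M. Anubi, ``Attack-resilient weighted
$\ell_1$ observer with prior pruning,'' arXiv:2104.03580, 2021.

\bibitem{FMSY} M. P. Friedlander, H. Mansour, R. Saab, and
\"O. Y{\i}lmaz, ``Recovering compressively sampled signals using partial
support information,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 2,
2012; arXiv:1010.4612.

\bibitem{MS} H. Mansour and R. Saab, ``Recovery analysis for weighted
$\ell_1$-minimization using a null space property,'' arXiv:1412.1565,
2014.

\bibitem{CL} W. Chen and Y. Li, ``Recovery of signals under the condition
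on RIC and ROC via prior support information,'' arXiv:1603.03465, 2016.

\bibitem{KT} B. S. Kashin and V. N. Temlyakov, ``A remark on compressed
sensing,'' \emph{Math. Notes}, vol. 82, pp. 748--755, 2007.

\bibitem{Zhang} Y. Zhang, ``On theory of compressive sensing via
$\ell_1$-minimization: Simple derivations and extensions,'' Rice
University, CAAM Tech. Rep. TR08-11, 2008.

\bibitem{GLR} V. Guruswami, J. R. Lee, and A. Razborov, ``Almost Euclidean
subspaces of $\ell_1^N$ via expander codes,'' arXiv:0709.0887, 2007.

\bibitem{BCMS} M. Bownik, P. G. Casazza, A. W. Marcus, and D. Speegle,
``Improved bounds in Weaver and Feichtinger conjectures,''
arXiv:1508.07353, 2015.

\bibitem{GSTV} A. C. Gilbert, M. J. Strauss, J. A. Tropp, and
R. Vershynin, ``One sketch for all: Fast algorithms for compressed
sensing,'' in \emph{Proc. ACM Symp. Theory of Computing}, 2007.

\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction
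to Compressive Sensing}. Birkh\"auser, 2013.
\end{thebibliography}

\end{document}
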